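# Asymptotically tight approximation of robust lot-sizing with K lead-time scenarios and bounded setup-cost ratio

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust lot-sizing; Lead time; Discrete scenarios; Approximation algorithm; Inapproximability

## Abstract

We study minmax single-item lot-sizing with $K$ lead-time scenarios, continuous order quantities and orders that may cross. Setup costs are positive and within a factor $\sigma$ of each other. Demands and unit costs are arbitrary nonnegative numbers. We give deterministic polynomial algorithms with ratios $\sigma(2K+1)$ and $\sigma(K+O(K^{4/5}))$, with or without capacities and with or without lost sales. Conversely, for every fixed $K\ge2$, no constant ratio below $1+\sigma(K-1)$ is possible unless P = NP. If P ≠ NP, the best polynomial-time ratio is therefore $(1+o(1))\sigma K$ as $K$ grows, and $(1+o(1))K$ for a constant setup cost. Without lost sales, the same bounds hold for the worst-case integrality gap of a facility location formulation. When there are no lost sales and lead times are at most $L$, we also obtain a ratio $O(\sigma L)$ for any number of scenarios.

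## 1. Introduction

Single-item lot-sizing balances setup costs against holding costs over a horizon of $T$ periods; see Brahimi et al. (2006) for a survey. The uncapacitated problem is polynomial (Wagner and Whitin (1958)), and the linear relaxation of its facility location formulation is exact (Krarup and Bilde (1977)). The capacitated problem is NP-hard (Florian et al. (1980)) but has a fully polynomial approximation scheme (van Hoesel and Wagelmans (2001)).

Much less is known when lead times are uncertain. Hnaien and Afsar (2017) introduce the robust lot-sizing problem (RLS), in which one plan must serve each of $K$ lead-time scenarios. They give mixed integer models, state NP-hardness for two scenarios, and show that the Wagner–Whitin property and the classical facility location model fail. Thorsen and Yao (2017) and Thevenin et al. (2022) treat budgeted lead-time uncertainty by decomposition. Guillaume et al. (2026) solve a budgeted minmax problem in polynomial time when orders cannot cross and setups are free. We know of no earlier approximation guarantee for RLS with setup costs.

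For many minmax problems, minimizing the average scenario cost gives a $K$-approximation (Aissi et al. (2009)). This does not help here. Lead times change the constraints, and our lower bound also holds for the average cost. A closer precedent is the 2-approximation of Chen et al. (2025) for transportation with uniform fixed charges, which counts the nonzero variables of a basic solution. For RLS that count is of order $KT$, however few orders an optimal plan uses.

In this paper we determine how well RLS can be approximated, up to a factor that tends to 1 as $K$ grows. Let $\sigma$ be the ratio of the largest setup cost to the smallest. There are three contributions.

First, for fixed $K\ge2$, every constant ratio below $1+\sigma(K-1)$ is NP-hard to achieve (Theorem 1). In particular, two-scenario RLS is strongly NP-hard even when all costs are constant over time.

Second, the ratio $\sigma(K+O(K^{4/5}))$ can be achieved in polynomial time, including with capacities and lost sales (Theorem 4). The main step is a rescaling property. Around a fractional solution with $\nu$ setups in total, the $T$ stock constraints of a scenario can be replaced by about $\nu$ equations, together with inequalities that have slack. A rounding procedure keeps the equations and makes few of the inequalities tight.

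Third, without lost sales, lead times bounded by $L$ allow a ratio $O(\sigma L)$ independent of $K$ and $T$ (Theorem 5).

We borrow two ideas. Cutting the horizon according to accumulated fractional setups is standard in inventory rounding; see Levi et al. (2008). Moving inside the subspace of tight constraints while controlling other linear forms comes from discrepancy theory (Beck and Fiala (1981), Lovett and Meka (2015)), and our use of spare dimensions follows Bansal (2019).

## 2. Mathematical formulation of the RLS problem

### 2.1. The aggregate formulation

**Parameters:**

| Symbol | Meaning |
|---|---|
| $T$ | number of periods |
| $\Omega$ | set of scenarios, of size $K$ |
| $d_t,\ C_t$ | demand and capacity in period $t$ |
| $s_t$ | setup cost in period $t$ |
| $c_t,\ h_t,\ p_t$ | unit production, holding and lost-sales costs |
| $L_t^\omega$ | integer lead time of order $t$ in scenario $\omega$ |
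| $a_t^\omega=t+L_t^\omega$ | delivery period of that order |

All data are nonnegative rationals and $s_t>0$. We write $s_{\max}=\max_t s_t$ and $\sigma=s_{\max}/\min_t s_t$. An order with $a_t^\omega>T$ is not received in scenario $\omega$.

**Variables:**

The setup $Y_t$ and the order quantity $Z_t$ are common to all scenarios. The stock $I_t^\omega$ and the lost quantity $R_t^\omega$ depend on the scenario, with $I_0^\omega=0$.

$$\min\ \sum_t (s_tY_t+c_tZ_t)+\max_{\omega\in\Omega}\sum_t (h_tI_t^\omega+p_tR_t^\omega) \tag{1}$$

$$I_t^\omega=\sum_{i:\,a_i^\omega\le t}Z_i-\sum_{u\le t}(d_u-R_u^\omega)\qquad\forall t,\omega \tag{2}$$

$$0\le Z_t\le C_tY_t\qquad\forall t \tag{3}$$

$$I_t^\omega\ge0,\qquad 0\le R_t^\omega\le d_t\qquad\forall t,\omega \tag{4}$$

$$Y_t\in\{0,1\}\qquad\forall t \tag{5}$$

Constraints (2) define the stock, (3) link quantities to setups, and (4) exclude backlogs. We call a feasible solution a *plan* and denote the optimal cost by OPT.

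In the uncapacitated case we take $C_t=\sum_ud_u$, since larger orders are never useful. Without lost sales we fix $R=0$. These two choices together give the model AG-RULS of Hnaien and Afsar (2017). When lost sales are allowed, they are decisions as in Aksen et al. (2003), made separately in each scenario. Unless stated otherwise, our results cover all four variants.

### 2.2. The complexity of approximating the RLS problem

The NP-hardness reduction of Hnaien and Afsar (2017) asks whether a plan of cost zero exists. That question is a linear feasibility problem, so a different argument is needed. The next theorem confirms and strengthens their statement.

We use the following result of Dinur et al. (2005), in its unweighted form. *For every $\eta>0$, it is NP-hard to distinguish $n$-vertex hypergraphs with a vertex cover of size at most $\eta n$ from those in which every vertex cover has size at least $(1-\eta)n$.*

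**Theorem 1.** *Fix $K\ge2$ and a rational $\sigma\ge1$, and let $\theta=1+\sigma(K-1)$. It is NP-hard to approximate RLS with $K$ scenarios and setup-cost ratio $\sigma$ within any constant less than $\theta$. This holds with $c_t=h_t=1$, constant $p_t$, and polynomially bounded data.*

**Proof.** Let $(V,E)$ be a hypergraph with $n$ vertices, at least one edge, and minimum vertex cover size $\tau$. Let $W\ge1$ and $\Delta\ge2K|E|$ be integers.

Create a *demand point* $e$ of demand 1 for each edge, and a point $(v,g)$ of demand $\Delta$ for each $v\in V$ and $1\le g\le W$. Let $D$ be the total demand, and set

$$s=D+2|E|,\qquad G=\lceil 8\theta s\,n^2W^2\rceil .$$

Number the scenarios $0,\dots,K-1$. The table lists the useful orders and where they are delivered. The point $(v,W+1)$ stands for the last period $T$.

| Order | Scenario 0 | Scenario $\omega\ge1$ |
|---|---|---|
| $P_e$ | $T$ | $e$ |
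| $Q_{ve}$, for $v\in e$ | $e$ | $(v,1)$ |
| $U_{vg}$ | $(v,g)$ | $(v,g)$ |
| $X_{vgj}$, for $1\le j<K$ | $(v,g)$ | $(v,g+1)$ if $j=\omega$, otherwise $(v,g)$ |

These orders occupy the first periods, one per period. The demand points follow, $G$ periods apart, and $T$ comes $G$ periods after the last one. All other demands are zero, and all other orders are delivered in period $T$. The orders $X_{vgj}$ have setup cost $\sigma s$ and all others have setup cost $s$. Finally, $C_t=D$ and $p_t=G$.

We use the name of an order for its quantity and put $\varphi_v=\sum_{e\ni v}Q_{ve}$.

1. *We have* $\mathrm{OPT}\le s\,(1+2|E|+nW+\sigma(K-1)\tau W)$.

   Take a minimum cover. For each edge $e$, set $P_e=1$, and set $Q_{ve}=1$ for one covering vertex $v$. Set $X_{vgj}=\varphi_v$ and $U_{vg}=\Delta-(K-1)\varphi_v$, and order nothing else.

   In every scenario, each point receives exactly its demand and period $T$ receives $|E|$ units. Production and holding thus cost $D+2|E|=s$. The orders $X_{vgj}$ vanish outside the cover, which gives the bound.

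2. *We have* $\mathrm{OPT}\ge s\theta\tau W$.

   It suffices to consider a plan of cost at most $s\theta nW$. A unit left over or lost at a demand point costs $G$. In each scenario, these quantities therefore sum to at most $\delta=1/(8nW)$. By (2), the delivery at each point differs from its demand by at most $\delta$.

   Compare scenarios $0$ and $j$ at the point $(v,g)$. With $X_{v0j}:=\varphi_v$, we get $|X_{vgj}-X_{v,g-1,j}|\le2\delta$. Hence
   $$|X_{vgj}-\varphi_v|\le 1/(4n)\qquad\text{for all } v,g,j.$$

   Scenario 0 at the point $e$ gives $|\sum_{v\in e}Q_{ve}-1|\le\delta$. So the vertices with $\varphi_v\ge1/(2n)$ form a cover, and all their orders $X_{vgj}$ are positive. Moreover $X_{vgj}\le(1+\delta)|E|+1/4\le2|E|$, so that
   $$U_{vg}\ge\Delta-\delta-2(K-1)|E|>0.$$
   Each vertex of this cover thus incurs setup costs of at least $s\theta W$.

Choose $\Delta=2K|E|$ and $W=\lceil(1+2|E|)/\eta\rceil$. The horizon and the data are then polynomially bounded. If $\tau\le\eta n$, we have $\mathrm{OPT}\le(1+\eta\theta)snW$. If $\tau\ge(1-\eta)n$, we have $\mathrm{OPT}\ge(1-\eta)\theta snW$. The quotient tends to $\theta$ as $\eta\to0$. ∎

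If $G$ is multiplied by $K$, the same proof applies when the maximum in (1) is replaced by the average.

### 2.3. A facility location formulation

An order may serve different demands in different scenarios, and part of it may remain unused. Let $x_{iu}^\omega$ be the fraction of $d_u$ served by order $i$ in scenario $\omega$. We add the constraints

$$\sum_i d_ux_{iu}^\omega+R_u^\omega=d_u\qquad\forall u,\omega \tag{6}$$

$$\sum_u d_ux_{iu}^\omega\le Z_i\qquad\forall i,\omega \tag{7}$$

$$0\le x_{iu}^\omega\le Y_i,\qquad x_{iu}^\omega=0\ \text{ if } u<a_i^\omega\qquad\forall i,u,\omega. \tag{8}$$

Every plan extends to a solution of (6)–(8), by using the stock first in, first out in each scenario. Let FL-RLS denote (1)–(4) and (6)–(8) with $0\le Y_t\le1$. This is a linear program of polynomial size, and its value LP is at most OPT. If it is infeasible, so is RLS. From now on we assume that it is feasible.

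**Proposition 1.** *For $K\ge2$, the supremum of $\mathrm{OPT}/\mathrm{LP}$ over instances with $K$ scenarios and setup-cost ratio $\sigma$ is at least $1+\sigma(K-1)$.*

**Proof.** Apply the construction of Theorem 1 to one vertex and one edge. Part 2 gives $\mathrm{OPT}\ge s\theta W$. In the plan of part 1, each order $X_{vgj}$ has size 1 and serves only demands of size $\Delta$. Its setup variable can therefore be lowered to $1/\Delta$ in FL-RLS. Thus $\mathrm{LP}\le s(3+W+\sigma(K-1)W/\Delta)$. Let $W$ and $\Delta$ tend to infinity. ∎

## 3. Approximation of the RLS problem with and without lost sales

### 3.1. A rescaling property

Fix a feasible solution of FL-RLS, and write $y,z,r,x$ for its values of $Y,Z,R,x$. Put $\nu=\sum_iy_i$. Orders with $y_i=0$ are unused, and we omit them throughout Section 3. For a vector $w$ and a set $N$ of orders, write $w(N)=\sum_{i\in N}w_i$.

Let $0<\alpha\le1$. We cut the horizon separately for each scenario, dropping the index $\omega$. Put $f_0=0$. Let $f_{j+1}$ be the first period such that

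$$y(\{i: f_j<a_i\le f_{j+1}\})\ge\alpha .$$

If there is no such period, set $f_{j+1}=T+1$ and stop. The *block* $B_j$ consists of the periods $t$ with $f_j\le t<f_{j+1}$. Its *inner orders* form the set

$$N(B_j)=\{i: f_j<a_i<f_{j+1}\}.$$

In each scenario, the sets $N(B)$ are disjoint, each satisfies $y(N(B))<\alpha$, and there are at most $\nu/\alpha$ blocks other than $B_0$.

Given new setup values $w$, we scale order $i$ by $\mu_i=w_i/y_i$. For a period $u$ in a block $B$, define

$$Z_i(w)=\mu_iz_i,\qquad \xi_u(w)=\sum_{i\in N(B)}\mu_ix_{iu},\qquad R_u(w)=r_u\,\frac{1-\xi_u(w)}{1-\xi_u(y)}. \tag{9}$$

The denominator is positive because $\xi_u(y)\le y(N(B))<1$. The last formula says that a fixed proportion of the demand not served by inner orders is lost.

Define $I_t(w)$ by (2). Then $Z(w)$, $R(w)$ and $I(w)$ are affine in $w$, and at $w=y$ they equal the given solution.

Let $\mathcal P_\alpha$ be the set of vectors $w$ with $0\le w_i\le1$ that satisfy, in every scenario,

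$$\sum_{u\in B}d_u\sum_i\mu_ix_{iu}=\sum_{u\in B}\bigl(d_u-R_u(w)\bigr)\qquad\text{for each block } B\ne B_0, \tag{10}$$

$$w(N(B))\le1\qquad\text{for each block } B. \tag{11}$$

This polytope contains $y$, and there are at most $K\nu/\alpha$ equations (10).

**Lemma 1.** *For each $w\in\mathcal P_\alpha$, the values $Z(w),R(w),I(w)$ form a plan, with a setup in each period where $w_i>0$. If $r=0$, this plan has no lost sales.*

**Proof.** Capacities hold because $Z_i(w)\le C_iw_i\le C_i$. The last assertion follows from (9).

Fix a scenario. For $u\in B$, (8) and (11) give $0\le\xi_u(w)\le w(N(B))\le1$. By (6), $r_u\le d_u(1-\xi_u(y))$. Therefore

$$0\le R_u(w)\le d_u\bigl(1-\xi_u(w)\bigr). \tag{12}$$

All orders serving a period $u\in B_0$ are inner orders of $B_0$. For such $u$ the second inequality in (12) is an equality. Hence (10) also holds for $B_0$.

It remains to prove that $I_t(w)\ge0$. Let $B$ be the block of $t$ and $\ell$ its last period. An order delivered in $(t,\ell]$ is an inner order of $B$ and serves only periods after $t$. Using (7), then (10) for all blocks up to $B$, and then (12), we obtain

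$$\begin{aligned}
\sum_{i:\,a_i\le t}Z_i(w)
&\ge\sum_{u\le\ell}d_u\sum_i\mu_ix_{iu}-\sum_{t<u\le\ell}d_u\sum_{i:\,a_i>t}\mu_ix_{iu}\\
&\ge\sum_{u\le\ell}\bigl(d_u-R_u(w)\bigr)-\sum_{t<u\le\ell}d_u\xi_u(w)\\
&\ge\sum_{u\le t}\bigl(d_u-R_u(w)\bigr).
\end{aligned}$$

By (2), this is the required inequality. ∎

### 3.2. An algorithm based on two linear programs

We bound the costs other than setups by the linear form

$$\Lambda=\sum_tc_tZ_t+\sum_\omega\sum_t(h_tI_t^\omega+p_tR_t^\omega).$$

Write $\Lambda(w)$ for its value at the solution defined by $w$. Let $v^*$ be the objective value of the fixed solution of FL-RLS. Then

$$\Lambda(y)\le K\Bigl(v^*-\sum_is_iy_i\Bigr),\qquad s_{\max}\nu\le\sigma\sum_is_iy_i .$$

Consequently,

$$\Lambda(y)+\gamma\,s_{\max}\nu\le\sigma\gamma\,v^*\qquad\text{for every }\gamma\ge K. \tag{13}$$

**Theorem 2.** *A plan of cost at most $\sigma(2K+1)\,\mathrm{LP}$ can be found in polynomial time.*

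**Proof.** Start from an optimal solution of FL-RLS and take $\alpha=1$. Compute a vertex $w$ of $\mathcal P_1$ minimizing $\Lambda(w)+(K+1)s_{\max}\nu'$, where $\nu'=\sum_iw_i$.

By disjointness, at most $\nu'$ inequalities (11) are tight in each scenario. The vertex therefore has at most $K\nu+K\nu'$ coordinates strictly between 0 and 1. At most $\nu'$ coordinates equal 1. The plan of Lemma 1 thus costs at most

$$\Lambda(w)+s_{\max}\bigl(K\nu+(K+1)\nu'\bigr)\le\Lambda(y)+(2K+1)s_{\max}\nu .$$

Inequality (13) completes the proof. ∎

### 3.3. An asymptotically optimal algorithm

The factor 2 in Theorem 2 comes from the tight inequalities (11). We now give them some slack and round so that few become tight. Let

$$\beta(K)=K+4K^{4/5}+(K^{1/5}+2)^4=K+O(K^{4/5}).$$

**Theorem 3.** *Consider a rational feasible solution of FL-RLS whose setup variables sum to $\nu$, and any $q$ rational linear forms in $(Z,I,R)$. In deterministic polynomial time, one can find a plan with at most $\beta(K)\nu+2(q+1)$ setups in which all $q$ forms keep their values.*

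**Proof.** Let $k=\lceil K^{1/5}\rceil+1$ and $\alpha=1-1/k$. Enclose each $y_i$ between consecutive multiples of $k^{-4}$:

$$y_i^+=k^{-4}\lceil k^4y_i\rceil,\qquad y_i^-=y_i^+-k^{-4}\ge0 .$$

Let $\mathcal Q$ be the set of $w\in\mathcal P_\alpha$ such that $y^-\le w\le y^+$, $\sum_iw_i=\nu$, and the $q$ forms keep their values. It contains $y$, and its description has at most $kK\nu/(k-1)+q+1$ equations.

*The potential.* Let $A$ be the matrix whose rows are the incidence vectors of the sets $N(B)$, over all blocks of all scenarios. Each column has at most $K$ ones. Define

$$\Psi(w)=\|A(w-y)\|^2+kK\sum_i(w_i-y_i^-)(y_i^+-w_i).$$

All terms are nonnegative on $\mathcal Q$. Since $(y_i-y_i^-)(y_i^+-y_i)\le y_ik^{-4}$, we have $\Psi(y)\le K\nu/k^3$.

A tight inequality (11) contributes more than $1/k^2$ to $\Psi$, because $y(N(B))<1-1/k$. Hence, at any $w\in\mathcal Q$ with $\Psi(w)\le\Psi(y)$, at most $K\nu/k$ of these inequalities are tight.

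*One step.* We start at $w=y$. Let $F=\{i:y_i^-<w_i<y_i^+\}$. Let $\mathcal V$ be the space of directions supported on $F$ that preserve the equations of $\mathcal Q$ and the tight inequalities (11). We stop if $F$ is empty or $\dim\mathcal V<|F|/k$.

Otherwise, let $\Pi$ be the matrix of the orthogonal projection onto $\mathcal V$, and let $A_F$ be the submatrix of $A$ with columns in $F$. In the Frobenius norm,

$$\|A\Pi\|^2\le\|A_F\|^2\le K|F|\le kK\dim\mathcal V=kK\|\Pi\|^2 .$$

So some nonzero column $v$ of $\Pi$ satisfies $\|Av\|^2\le kK\|v\|^2$. The quadratic function $\lambda\mapsto\Psi(w+\lambda v)$ has leading coefficient $\|Av\|^2-kK\|v\|^2\le0$, and is therefore concave.

The line $w+\lambda v$ meets $\mathcal Q$ in a segment with $w$ in its interior. By concavity, one endpoint has potential at most $\Psi(w)$. We move to that endpoint.

*Running time.* Each step makes a new bound or a new inequality (11) tight, and tight constraints remain tight. There are thus $O(KT)$ steps. The direction $v$ depends only on which constraints are tight, so it has polynomial encoding length. Given the newly tight constraint, the new point is an affine function of the old one with coefficients of polynomial length. Over a common denominator, each step therefore adds only polynomially many bits.

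*Number of setups.* The dimension of $\mathcal V$ is at least $|F|$ minus the number of equations and tight inequalities (11). When we stop, it follows that

$$|F|\le\frac{k}{k-1}\left(\frac{kK\nu}{k-1}+q+1+\frac{K\nu}{k}\right)\le K\nu\left(1+\frac4{k-1}\right)+2(q+1).$$

Coordinates outside $F$ are multiples of $k^{-4}$, so at most $k^4\nu$ of them are positive. Since $K^{1/5}+1\le k\le K^{1/5}+2$, the vector $w$ has at most $\beta(K)\nu+2(q+1)$ positive coordinates. Lemma 1 turns it into the required plan. ∎

For example, with $q=K+1$ we can preserve exactly the production cost and the holding and lost-sales cost of every scenario. Only the setup cost changes.

**Theorem 4.** *RLS has a deterministic approximation algorithm with ratio $\sigma(\beta(K)+4)=\sigma(K+O(K^{4/5}))$. Its running time is polynomial even when $K$ is part of the input.*

**Proof.** Solve FL-RLS with the additional constraint $\sum_tY_t\ge1$, and apply Theorem 3 to the single form $\Lambda$. As $\nu\ge1$, the resulting plan has at most $(\beta(K)+4)\nu$ setups. By (13), it costs at most $\sigma(\beta(K)+4)v^*$.

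If an optimal plan has a setup, then $v^*\le\mathrm{OPT}$. Otherwise the empty plan is optimal. It suffices to return the cheaper of the rounded plan and, when feasible, the empty plan. ∎

**Corollary 1.** *Let $K\ge2$, let $\sigma\ge1$ be rational, and assume P ≠ NP. The infimum $\rho(K,\sigma)$ of the polynomial-time approximation ratios for RLS with these parameters satisfies*

$$1+\sigma(K-1)\ \le\ \rho(K,\sigma)\ \le\ \sigma\min\{2K+1,\ \beta(K)+4\}.$$

*Thus $\rho(K,\sigma)=(1+o(1))\sigma K$ as $K\to\infty$, uniformly in $\sigma$. Without lost sales, the same bounds hold unconditionally for the supremum of $\mathrm{OPT}/\mathrm{LP}$ over instances with nonzero demand.*

**Proof.** Combine Theorems 1, 2 and 4. For the last assertion, use Proposition 1 and note that (6) and (8) already imply $\sum_tY_t\ge1$ in that case. ∎

**Remark.** Lemma 1 treats each scenario on its own. Theorems 2–4 therefore remain valid, with the same proofs, when $d_t$, $h_t$ and $p_t$ also depend on the scenario. They also hold for the expected-cost criterion, taking $\Lambda$ to be the expected cost other than setups.

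## 4. The RLS problem with short lead times

The instances of Theorem 1 have long lead times. When lead times are short and there are no lost sales, the dependence on $K$ disappears.

**Theorem 5.** *Suppose that lost sales are not allowed and that all lead times are at most $L$, where $L\ge1$. Then a plan of cost $O(\sigma L)\,\mathrm{LP}$ can be found in polynomial time, with an absolute implied constant.*

Fix an optimal solution $y,z,I,x$ of FL-RLS, with $\nu=\sum_iy_i$. We may assume that some demand is positive, so $\nu\ge1$. For an interval $J$ of order dates, let $O_t^\omega$ be the quantity ordered in $J$ that is still outstanding after period $t$ in scenario $\omega$. Let $H_t^\omega=z(J)-O_t^\omega$ be the quantity already delivered.

**Lemma 2.** *Let $y(J)\le1/4$. The quantity $z(J)$ can be redistributed over $O(L)$ dates of $J$, within capacities, so that its production cost grows by a factor of at most $4/3$ and every $O_t^\omega$ by a factor of at most $5/3$. The same statement holds with $H$ in place of $O$.*

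**Proof.** We may assume $\Theta=z(J)>0$. For $1\le j\le12$, let $q_j$ be the first date at which the cumulative quantity in $J$ reaches $j\Theta/16$. Let $q_0$ be the date preceding $J$. Cancel the orders after $q_{12}$, and restore the total by scaling the remaining $z_i$ and $y_i$ by a common factor of at most $4/3$.

Call each open interval $(q_{j-1},q_j-L)$ a *run*. A run now carries a quantity of at most $\Theta/12$. In each run, minimize production cost over nonnegative multipliers of the pairs $(z_i,y_i)$ that preserve both totals. A basic solution uses at most two orders. Capacities hold because the setup values sum to at most $1/3$. Only $O(L)$ dates up to $q_{12}$ lie outside the runs.

Run $j$ can be partly delivered at time $t$ only if $q_{j-1}<t<q_j$, so at most one run is. If none is, the outstanding quantity grows by a factor of at most $4/3$. If one is, then $t<q_{12}$, so originally $O_t^\omega\ge\Theta/4$. The new value is then at most $\frac43O_t^\omega+\Theta/12\le\frac53O_t^\omega$.

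The statement for $H$ follows by reversing time. ∎

**Proof of Theorem 5.** Scan the dates in order, and mark a date whenever the sum of $y$ since the previous mark, including this date, exceeds $1/4$. There are at most $4\nu$ marks. Each maximal unmarked interval $[a,b]$ has $y([a,b])\le1/4$. We reduce it to $O(L)$ positive orders, assuming $b\ge a+L$ since otherwise there is nothing to do.

Write $d(t,t']$ for the demand in periods $t+1,\dots,t'$. If $a+L\le t\le b$, every order delivered in $(t,b]$ was placed in $[a,b]$. By (6)–(8),

$$I_t^\omega\ge\tfrac34\,d(t,b]. \tag{14}$$

Let $I^*$ be the minimum of $I_t^\omega$ over these periods and all scenarios, attained at $(t^*,\omega^*)$. Define three possibly empty intervals:

- $J_1=[a+L,\ t^*-2L]$;
- $J_2=[t^*+L,\ e-1]$, the longest initial part of $[t^*+L,\ b-L]$ with quantity at most $I^*$;
- $J_3=[e+L,\ b-L]$.

They cover all but $O(L)$ dates of $[a,b]$. Apply Lemma 2 to each, in its $H$ version for $J_3$. Redistribution within an interval $[f,\ell]$ changes stocks only in periods $f\le t<\ell+L$. The three affected ranges are disjoint and lie in $[a+L,b]$. We examine them in turn.

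1. In the range of $J_1$, everything delivered by $t$ in $\omega$, and all of $J_1$, is delivered by $t^*$ in $\omega^*$. Hence $I^*\ge I_t^\omega+O_t^\omega-d(t,t^*]$. Minimality of $I^*$ and (14) give $O_t^\omega\le\frac43I_t^\omega$. The new stock lies between $I_t^\omega-\frac23O_t^\omega\ge0$ and $\frac73I_t^\omega$.

2. In the range of $J_2$, the stock changes by at most $I^*\le I_t^\omega$.

3. If $J_3$ is nonempty, then $z(J_2\cup\{e\})>I^*$. In the range of $J_3$ these orders have been delivered, as has everything delivered by $t^*$ in $\omega^*$. By (14),
$$I_t^\omega\ge2I^*+H_t^\omega-d(t^*,t]\ge H_t^\omega .$$
The new stock lies between 0 and $\frac53I_t^\omega$.

We obtain a plan with $O(L\nu)$ setups. Its production cost is at most $4/3$ times, and each of its stocks at most $7/3$ times, the corresponding value in the relaxation. ∎

## 5. Conclusion

With a constant setup cost, and assuming P ≠ NP, the best polynomial-time guarantee for robust lot-sizing is asymptotically equal to the number of lead-time scenarios. Capacities, lost sales and time-varying unit costs do not change this threshold. A facility location formulation with one assignment per scenario is enough to reach it.

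The exact threshold for a fixed $K$ remains open. Theorem 4 improves on Theorem 2 only for very large $K$, and for two scenarios with a constant setup cost our bounds are 2 and 5. We also do not know the best dependence on $L$ in Theorem 5, or whether that theorem extends to lost sales.

## References

Aissi, H., Bazgan, C., Vanderpooten, D., 2009. Min–max and min–max regret versions of combinatorial optimization problems: a survey. Eur. J. Oper. Res. 197, 427–438.

Aksen, D., Altınkemer, K., Chand, S., 2003. The single-item lot-sizing problem with immediate lost sales. Eur. J. Oper. Res. 147, 558–566.

Bansal, N., 2019. On a generalization of iterated and randomized rounding. Proc. 51st ACM Symposium on Theory of Computing. arXiv:1811.01597.

Beck, J., Fiala, T., 1981. "Integer-making" theorems. Discrete Appl. Math. 3, 1–8.

Brahimi, N., Dauzère-Pérès, S., Najid, N.M., Nordli, A., 2006. Single item lot sizing problems. Eur. J. Oper. Res. 168, 1–16.

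Chen, Y., Li, S., Liang, Z., 2025. Complexity and approximation algorithms for fixed charge transportation problems. arXiv:2504.18037.

Dinur, I., Guruswami, V., Khot, S., Regev, O., 2005. A new multilayered PCP and the hardness of hypergraph vertex cover. SIAM J. Comput. 34, 1129–1146.

Florian, M., Lenstra, J.K., Rinnooy Kan, A.H.G., 1980. Deterministic production planning: algorithms and complexity. Manag. Sci. 26, 669–679.

Guillaume, R., Kasperski, A., Wróbel, S., Zieliński, P., 2026. Single-item lot sizing problem under budgeted lead-time uncertainty. arXiv:2606.16423.

Hnaien, F., Afsar, H.M., 2017. Robust single-item lot-sizing problems with discrete-scenario lead time. Int. J. Prod. Econ. 185, 223–229.

Krarup, J., Bilde, O., 1977. Plant location, set covering and economic lot size: an O(mn)-algorithm for structured problems. In: Numerische Methoden bei Optimierungsaufgaben, Band 3. Birkhäuser, 155–180.

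Levi, R., Roundy, R., Shmoys, D., Sviridenko, M., 2008. A constant approximation algorithm for the one-warehouse multiretailer problem. Manag. Sci. 54, 763–776.

Lovett, S., Meka, R., 2015. Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. 44, 1573–1582.

Thevenin, S., Ben-Ammar, O., Brahimi, N., 2022. Robust optimization approaches for purchase planning with supplier selection under lead time uncertainty. Eur. J. Oper. Res. 303, 1199–1215.

Thorsen, A., Yao, T., 2017. Robust inventory control under demand and lead time uncertainty. Ann. Oper. Res. 257, 207–236.

van Hoesel, C.P.M., Wagelmans, A.P.M., 2001. Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. Math. Oper. Res. 26, 339–357.

Wagner, H.M., Whitin, T.M., 1958. Dynamic version of the economic lot size model. Manag. Sci. 5, 89–96.
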